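# Accuracy versus Contraction: A Sharp Law for DPM-Solver-Type Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact flow of a diffusion ODE never brings two samples closer together, when distance is measured in units of the noise level. DDIM keeps this property for all data and all step sizes. Its higher-order extensions DPM-Solver-2 and DPM-Solver-3 can shrink distances by an arbitrary factor. We determine how much accuracy is compatible with a bound on this contraction.

We consider explicit samplers that visit $N$ strictly decreasing noise levels and add linear combinations of data predictions to the rescaled initial noise. The levels and coefficients may depend continuously on inner products of the vectors seen so far. Suppose that such a sampler multiplies distances by at least $\kappa$ for the exact denoiser of every finitely supported distribution in every dimension, where $\kappa\le1$ is bounded away from zero. We prove that the optimal worst-case error over Lipschitz models with $p\ge2$ bounded derivatives along the solution is
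$$\Theta\Big(N^{-p}+N^{-2}\big(1+N^2(1-\kappa)\big)^{-(p-1)/3}\Big).$$
The best order is therefore $2$ for $\kappa=1$, and $\min\{p,(2p+4)/3\}$ for each fixed $\kappa\in(0,1)$. For samplers with fixed coefficients, the order-$k$ guarantee of DPM-Solver, under its original assumptions, is compatible with uniformly bounded contraction if and only if $k\le6$.

## 1 Introduction

Diffusion models can generate samples by solving an ordinary differential equation (ODE). Lu et al. [1] integrate the linear part of this ODE exactly and obtain DPM-Solver-$k$, which has order $k$ for $k=1,2,3$. Their convergence theorem requires only that the model is Lipschitz in the state and has $k+1$ continuous derivatives along the exact solution. They identify DDIM [2] as the first-order member of the family and leave higher orders open.

DDIM has a second property that this analysis does not record. For an exact denoiser, its rescaled noise-to-sample map has a $1$-Lipschitz inverse, whatever the data and step sizes. The exact flow has the same property. It makes recovery of the noise from a sample well conditioned, and it prevents the sampler from concentrating probability mass. Both higher-order members of the family lose it completely (Sec. 3.1).

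Related work falls into two groups. The first designs more accurate solvers [3, 4] or bounds their error and cost from below [5, 6]. The second inverts solvers, numerically [7] or through algebraically reversible schemes [8, 9, 10]. Neither determines how accurate a solver can be if its inverse must remain well conditioned for all data.

In this work we answer that question up to constant factors. Our class of samplers includes single-step and multistep solvers, learned coefficients, unbounded memory, and continuous adaptation to the run. Table 1 shows the resulting orders. The lower bound turns the absence of contraction into a quadratic inequality and tests it on trajectories that stop abruptly. The matching upper bound comes from a multistep solver with a long, smooth memory and one evaluation per step.

**Table 1.** Optimal worst-case order, given $p$ derivatives of the model along the solution.

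| Constraint \ $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| None | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Fixed $\kappa\in(0,1)$ | 2 | 3 | 4 | 14/3 | 16/3 | 6 | 20/3 |
| $\kappa=1$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 |

## 2 Diffusion ODEs and Their Samplers

This section defines the samplers and the two quantities that we compare.

### 2.1 Data-Prediction Form

Let $\alpha_t,\sigma_t$ be the noise schedule and $\epsilon_\theta$ the noise prediction model. Put $r=\alpha_t/\sigma_t$ and $z=x_t/\sigma_t$, and let $m=(z-\epsilon_\theta)/r$ be the data prediction [3]. The diffusion ODE becomes $dz/dr=m$ on an interval $[r_{\min},r_{\max}]\subset(0,\infty)$. By rescaling the data we may assume that this interval has length one. With $s=r-r_{\min}$, the problem is
$$z'(s)=m(z(s),s),\qquad 0\le s\le1. \tag{2.1}$$
The exact denoiser of a data distribution $\mu$ is
$$m_\mu(z,s)=\frac{\int u\,e^{r\langle z,u\rangle-r^2|u|^2/2}\,d\mu(u)}{\int e^{r\langle z,u\rangle-r^2|u|^2/2}\,d\mu(u)}.$$
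Its Jacobian in $z$ is $r$ times the posterior covariance. It is therefore *monotone*: $\langle m_\mu(z,s)-m_\mu(\tilde z,s),z-\tilde z\rangle\ge0$. Consequently, the distance between two solutions of (2.1) cannot decrease.

### 2.2 Samplers and Their Expansion Constant

A *sampler* with $N$ evaluations computes, from the initial value $z$,
$$Z_i=z+\sum_{j<i}a_{ij}m_j,\qquad m_i=m(Z_i,s_i),\qquad S(z)=z+\sum_{j=1}^Nb_jm_j, \tag{2.2}$$
where $0\le s_1<\dots<s_N\le1$. The numbers $s_i,a_{ij}$ are continuous functions of the Gram matrix of $z,m_1,\dots,m_{i-1}$. The $b_j$ are continuous functions of the Gram matrix of $z,m_1,\dots,m_N$. The same functions are used in every dimension.

We call the sampler *fixed* if these functions are constant. Eq. (2.2) describes the entire run, so DPM-Solver-1, 2, 3 and DPM-Solver++ [3] on any prescribed time grid are fixed samplers.

Write $S_\mu$ for the sampler run with $m_\mu$. Its *expansion constant* is
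$$\kappa(S)=\inf\frac{|S_\mu(z)-S_\mu(\tilde z)|}{|z-\tilde z|},$$
with the infimum over all dimensions, all finitely supported $\mu$, and all $z\ne\tilde z$. Taking $\mu=\delta_0$ shows that $\kappa(S)\le1$. When $\kappa(S)>0$, its reciprocal is the worst Lipschitz constant of the sample-to-noise map.

### 2.3 Accuracy

Let $\mathcal F_p$ be the set of problems (2.1), in any dimension, such that:

- $m$ is continuous, and $1$-Lipschitz in $z$;
- the solution is $C^{p+1}$, with $|z^{(j)}(s)|\le1$ for $1\le j\le p+1$.

Up to the values of the constants, these are Assumptions B.1 and B.2 of [1], where order $k$ is proved with $p=k+1$. Define
$$\mathcal E_p(N,\kappa)=\inf_{S:\ \kappa(S)\ge\kappa}\ \sup_{\mathcal F_p}\ |S(z(0))-z(1)|,$$
where $S$ ranges over samplers with $N$ evaluations.

## 3 Optimal Solvers under a Contraction Constraint

We first express the constraint in terms of the coefficients. We then give two solvers and show that together they attain the optimal rate.

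### 3.1 A Quadratic Certificate

Exact denoisers are highly structured. Nevertheless, finitely many evaluations at distinct noise levels can return arbitrary values, with arbitrary positive definite Jacobians in directions that the run has not explored. The constraint on exact denoisers therefore restricts every run on every model.

**Proposition 3.1 (Certificate).** *Suppose that $\kappa(S)\ge\kappa>0$. Let $a_{ij},b_j$ be the coefficients used in any run of $S$ on any model. There are $w_1,\dots,w_N\ge0$ such that, for all real $\xi_0,\dots,\xi_N$,*
$$\kappa^2\xi_0^2+2\sum_{i=1}^Nw_i\xi_iX_i\le U^2, \tag{3.1}$$
*where $X_i=\xi_0+\sum_{1\le j<i}a_{ij}\xi_j$ and $U=\xi_0+\sum_{j=1}^Nb_j\xi_j$. Moreover,*
$$b_i\ge0,\qquad \tfrac12\kappa^2b_i\le w_i\le2b_i, \tag{3.2}$$
*and $w=b$ if $\kappa=1$. Conversely, a fixed sampler satisfying (3.1) with $w\ge0$ multiplies distances by at least $\kappa$ for every monotone model.*

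The proof is in Appendix A. DDIM has $a_{ij}=b_j\ge0$ and satisfies (3.1) with $\kappa=1$ and $w=b$.

Now consider one higher-order step of size $h$ in $\log r$, with evaluations at $r_1<r_2<\cdots$. Substituting $\epsilon_\theta=z-rm$ into DPM-Solver-2 gives
$$z+(e^h-1)\big(r_2m_2-(r_2-r_1)m_1\big).$$
In DPM-Solver-3, the coefficient of $m_2$ in the output is
$$-3r_2\Big(\frac{e^h-1}{h}-1\Big)\Big(\frac{e^{2h/3}-1}{2h/3}-1\Big).$$
Each method has a negative weight. By (3.2), both have $\kappa(S)=0$ on every time grid.

### 3.2 High-Order Solvers and the Matching Lower Bound

The first solver is Gragg's smoothed midpoint rule [11], applied to (2.1).

> **Algorithm 1 (no contraction).** Let $N\ge2$, $h=1/(N-1)$ and $s_i=(i-1)h$.
>
> 1. Set $Z_1=z$ and $Z_2=z+hm_1$.
> 2. For $2\le i<N$, set $Z_{i+1}=Z_{i-1}+2hm_i$.
> 3. Return $z+h\big(\tfrac12m_1+m_2+\dots+m_{N-1}+\tfrac12m_N\big)$.

The second solver starts from the two-step Adams–Bashforth method and spreads all further corrections over $M$ past evaluations. Let $B_j$ be the Bernoulli numbers, with $B_1=-\frac12$. For $M\ge p+1$, put
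$$e_n=\tfrac12\mathbf 1_{n=1}+g_n,\qquad g_n=M^{-2}P(n/M),\qquad P(x)=x^2(1-x)^2q(x)\mathbf 1_{[0,1]}(x).$$
Here $q$ is the unique polynomial of degree less than $p$ for which
$$\sum_{n\ge1}e_n(-n)^j=-\frac{B_{j+1}}{j+1},\qquad0\le j<p. \tag{3.3}$$
Let $\phi$ be the increasing bijection of $[0,1]$ with $\phi'(t)$ proportional to $t^{p+1}(1-t)^{p+1}$.

> **Algorithm 2 (memory $M$).** Let $h=1/(N+1)$, $s_i=\phi(ih)$ and $b_i=h\phi'(ih)$.
>
> 1. For $1\le i\le N$, set $Z_i=z+\sum_{j<i}(1+e_{i-j})\,b_jm_j$.
> 2. Return $z+\sum_jb_jm_j$.

**Proposition 3.2 (Upper bounds).** *Let $p\ge2$, let the model be Lipschitz in $z$, and let the solution be $C^{p+1}$. Algorithm 1 has $\kappa(S)=1$ and error $O(N^{-2})$. For $p+1\le M\le N$, Algorithm 2 has*
$$\kappa(S)\ge1-C_p\frac{N}{M^3},\qquad |S(z(0))-z(1)|=O\big(N^{-p}+N^{-2}(M/N)^{p-1}\big).$$
*The error constants depend only on $p$, the Lipschitz constant, and bounds on $z',\dots,z^{(p+1)}$.*

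The proof is in Appendix B. Our main result states that no sampler of the form (2.2) improves this tradeoff.

**Theorem 3.3 (Accuracy–contraction law).** *Fix an integer $p\ge2$ and $\kappa_0\in(0,1)$. For all $N\ge2$ and $\kappa\in[\kappa_0,1]$,*
$$\mathcal E_p(N,\kappa)\asymp N^{-p}+N^{-2}\big(1+N^2(1-\kappa)\big)^{-(p-1)/3},$$
*with constants depending only on $p$ and $\kappa_0$. The upper bound is attained by fixed samplers.*

In this range of $\kappa$, and for $p\ge3$, worst-case error $o(N^{-2})$ is possible exactly when $N^2(1-\kappa)\to\infty$. The unconstrained rate $N^{-p}$ requires $1-\kappa\gtrsim N^{-1/2}$ when $p=3$, and $1-\kappa\gtrsim1$ when $p=4$. It is unattainable when $p\ge5$.

The guarantee in [1] is stated for each model separately. For fixed samplers the barrier also holds in that sense.

**Corollary 3.4 (Barriers at orders two and six).** *Fix $\kappa\in(0,1]$ and an integer $k\ge1$. Consider sequences of fixed $N$-evaluation samplers with $\kappa(S_N)\ge\kappa$ whose error is $O(N^{-k})$ for every Lipschitz model with $k+1$ continuous derivatives along the solution.*

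- *If $\kappa=1$, such a sequence exists if and only if $k\le2$.*
- *If $\kappa<1$, such a sequence exists if and only if $k\le6$.*

Both results are proved in Appendix C.

### 3.3 The Sharp Constant, and a Barrier in Distribution

A fixed sampler is *consistent* if $\sum_ja_{ij}=s_i$ and $\sum_jb_j=1$. Equivalently, its stages and output are exact when the data is a single point. DPM-Solver and Algorithm 1 are consistent. For such samplers, the second-order barrier is visible in the output distribution on one Gaussian with its exact denoiser.

**Theorem 3.5.** *Let $S$ be a fixed consistent sampler with $N$ evaluations and $\kappa(S)=1$.*

1. *Its error on the scalar model $m=(1-s)^2$ is at least $1/(6N^2)$. Algorithm 1 has error $1/(6(N-1)^2)$ on this model.*
2. *Let the data be $\mathcal N(0,v)$ with $0<v\le r_{\max}^{-2}$, and start from the exact marginal. The standard deviation of the output is at most $e^{-c/N^2}$ times the correct one, where $c>0$ depends only on $v$ and $r_{\min}$. In particular, the Wasserstein-2 error is $\Omega(N^{-2})$.*

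The proof is in Appendix D.

## 4 Comparison with Existing Results

### 4.1 Diffusion Solvers

Jiao et al. [5] prove that the known orders of DDIM and of a second-order solver cannot be improved. Those bounds concern particular algorithms, whereas Theorem 3.3 optimizes over all levels and coefficients. Xun and Price [6] prove a dimension-dependent query lower bound for sampling from approximate scores, which is a different obstruction. The high-accuracy collocation analysis of Gatmiry, Chen and Salim [4] imposes no contraction constraint.

EDICT [8], BELM [9] and Rex [10] are algebraically reversible, and Rex attains arbitrary order. Their reversibility concerns a pair of states. It does not by itself bound $\kappa(S)$, which concerns the single state returned as the sample. Hong et al. [7] invert DPM-Solvers numerically. The quantity $1/\kappa(S)$ is the worst-case sensitivity of that inverse problem for exact denoisers.

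### 4.2 Classical Stability Barriers

The closest classical result is Dahlquist's theorem that A-stable linear multistep methods have order at most two [12]. Jeltsch and Nevanlinna [13] quantify the conflict between accuracy and large stability regions. These results concern a fixed formula applied repeatedly, and their proofs use its characteristic equation. Our samplers have no such equation, since their coefficients can change with the step, with $N$, and with the observed values.

At $\kappa=1$, inequality (3.1) is the algebraic stability condition of Burrage and Butcher [14] and Crouzeix [15], applied to the method run backwards. Algebraic stability alone gives no order barrier, because Gauss methods satisfy it. Dahlquist and Jeltsch [16] show that irreducible explicit Runge–Kutta methods with positive weights have order at most four. That bound does not apply to convergence in $N$ of samplers with memory, as Algorithm 2 shows.

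The passage from Gram matrices to multipliers in Appendix A is the standard technique of performance estimation and quadratic constraints [17, 18]. Sanz-Serna and Zygalakis [19] combine related ideas with convex interpolation to disprove contractivity of a Runge–Kutta scheme. Algorithm 2 uses the classical Euler–Maclaurin end corrections and a standard endpoint-flattening substitution. To our knowledge, the lower bound of Lemma C.1, the estimate $1-\kappa\lesssim N/M^3$, and the resulting sharp law are new.

## 5 Conclusions

We determined the optimal accuracy of samplers of the form (2.2) under a uniform bound on contraction. DDIM can be improved to second order without any contraction, and no further. Allowing a fixed amount of contraction recovers the unconstrained rate for up to four derivatives. Each further derivative adds two thirds of an order.

**Limitations.** The results do not cover repeated or unordered noise levels, injected noise, coordinatewise thresholding, or discontinuous step rejection. The sharp rate when $\kappa\to0$ with $N$ remains open. The constant $\kappa(S)$ is a worst case over all data, and a particular distribution may behave much better. The hard models for accuracy in Theorem 3.3 satisfy the assumptions of [1] but are not exact denoisers. Our accuracy lower bound for an exact denoiser is Theorem 3.5, which requires $\kappa=1$. We make no claim about perceptual sample quality.

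## Appendix A: Proof of Proposition 3.1

Fix a run in $\mathbb R^D$ with initial value $z$, queries $(Z_i,s_i)$ and answers $m_i$. The numbers $r_i=r_{\min}+s_i$ are positive and distinct.

### A.1 Interpolation by an Exact Denoiser

**Lemma A.1.** *Let $J_1,\dots,J_N$ be symmetric positive definite $n\times n$ matrices. There is a finitely supported $\mu$ on $\mathbb R^D\times\mathbb R^n\times\mathbb R$, invariant under negation of the middle block, such that*
$$m_\mu((Z_i,0,0),s_i)=(m_i,0,0)$$
*and the middle diagonal block of the Jacobian at this point is $J_i$, for every $i$.*

*Proof.* For large $L$, put
$$\varrho_l^2=2L(r_{\max}^2+1-r_l^2),\qquad\pi_l\propto e^{-Lr_l^4/2},\qquad 1\le l\le N.$$
Let $\mu=\sum_l\pi_l\mu_l$, where $\mu_l$ is uniform on the points
$$\Big(v_l,\ u,\ \pm\sqrt{\varrho_l^2-|v_l|^2-|u|^2}\Big),$$
and $u$ ranges over the columns of $\sqrt n\,\Sigma_l^{1/2}$ and their negatives. We will choose vectors $v_l$ and matrices $\Sigma_l\succ0$ that stay bounded as $L\to\infty$, so the square roots are real.

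All points of component $l$ have norm $\varrho_l$. At query $i$, the posterior is therefore uniform within each component, and component $l$ has probability
$$\Pi_{il}(v)\propto\exp\big(r_i\langle Z_i,v_l\rangle-L(r_i^2-r_l^2)^2/2\big).$$
As $L\to\infty$, the matrix $\Pi(v)$ tends to the identity uniformly on $\{v:|v_l-m_l|\le1\text{ for all }l\}$. For large $L$, the continuous map
$$v_i\mapsto m_i+v_i-\sum_l\Pi_{il}(v)v_l$$
sends this set into itself. Brouwer's theorem gives $v$ with $\sum_l\Pi_{il}(v)v_l=m_i$. The other two blocks of the posterior mean vanish by symmetry.

The middle Jacobian block is $r_i\sum_l\Pi_{il}\Sigma_l$, and $\Pi$ does not depend on the $\Sigma_l$. Take $\Sigma_l=\sum_i(\Pi^{-1})_{li}J_i/r_i$. These matrices tend to $J_l/r_l$, so they are bounded and positive definite for large $L$. ∎

### A.2 From Expansion to Multipliers

Let $\xi_0,\dots,\xi_N$ be vectors in $\mathbb R^n$, and define $X_i,U$ as in Proposition 3.1. We claim that
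$$\langle\xi_i,X_i\rangle>0\text{ for all }i\ge1\quad\Longrightarrow\quad|U|\ge\kappa|\xi_0|. \tag{A.1}$$

Under the hypothesis, the matrix
$$J_i=\frac{\xi_i\xi_i^\top}{\langle\xi_i,X_i\rangle}+I-\frac{X_iX_i^\top}{|X_i|^2}$$
is positive definite and satisfies $J_iX_i=\xi_i$. Take $\mu$ from Lemma A.1. By induction, the run of $S_\mu$ from $(z,0,0)$ reproduces the given Gram matrices, levels and coefficients.

Now run $S_\mu$ from $(z,\pm t\xi_0,0)$. The two runs are mirror images and use the same levels and coefficients. By continuity, these converge to those of the given run as $t\to0$, and so do the query points.

The middle block of $m_\mu$ is smooth and is odd in the middle variable. At query $i$ it therefore equals $J_i+o(1)$ times the middle block of the query. By induction, the middle blocks of the queries and outputs are $\pm t(X_i+o(1))$ and $\pm t(U+o(1))$. The other blocks of the two outputs agree. The definition of $\kappa(S)$ gives (A.1).

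The quantities $f_0=|U|^2-\kappa^2|\xi_0|^2$ and $f_i=2\langle\xi_i,X_i\rangle$ are linear in the Gram matrix of the $\xi_j$. With $n=N+1$, this matrix ranges over the whole positive semidefinite cone. Hence the attainable vectors $(f_0,\dots,f_N)$ form a convex cone. By (A.1), this cone misses the open orthant $\{f_0<0,\ f_1,\dots,f_N>0\}$.

Separation gives $w_0,\dots,w_N\ge0$, not all zero, with $w_0f_0\ge\sum_{i\ge1}w_if_i$ on the cone. The scalar choice $\xi_0=1$, with all other $\xi_i$ small and positive, makes $f_1,\dots,f_N$ positive. So $w_0>0$, and dividing by $w_0$ gives (3.1).

Restrict (3.1) to the two variables $\xi_0,\xi_i$. Then
$$\begin{pmatrix}1-\kappa^2&b_i-w_i\\b_i-w_i&b_i^2\end{pmatrix}\succeq0,\qquad\text{so}\qquad|b_i-w_i|\le\sqrt{1-\kappa^2}\,|b_i|.$$
Since $w_i\ge0$ and $\kappa>0$, this excludes $b_i<0$. The rest of (3.2) follows from $1-\sqrt{1-\kappa^2}\ge\kappa^2/2$. If $\kappa=1$, the same inequality gives $w=b$.

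For the converse, take two runs of a fixed sampler on a monotone model. Let $\xi_0$ be the difference of the initial values and $\xi_i$ the difference of the $i$-th answers. Then $\langle\xi_i,X_i\rangle\ge0$. Summing (3.1) over coordinates gives $|U|\ge\kappa|\xi_0|$. ∎

## Appendix B: Proof of Proposition 3.2

For a $C^1$ curve $\Gamma$ on $[0,1]$, define the stage and output residuals
$$R_i(\Gamma)=\Gamma(0)+\sum_{j<i}a_{ij}\Gamma'(s_j)-\Gamma(s_i),\qquad R_*(\Gamma)=\Gamma(0)+\sum_jb_j\Gamma'(s_j)-\Gamma(1). \tag{B.1}$$
Suppose that all coefficients are $O(1/N)$ and the model is Lipschitz. Then
$$|Z_i-z(s_i)|\le|R_i(z)|+\frac CN\sum_{j<i}|Z_j-z(s_j)|,$$
and the same inequality holds for the output. By the discrete Gronwall inequality, the error is at most a constant times the largest residual.

### B.1 Algorithm 1

Here $a_{ij}=2b_j$ when $i-j$ is odd, and $a_{ij}=0$ otherwise. Expanding the squares gives
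$$U^2-\xi_0^2-2\sum_{i\ge1}b_i\xi_iX_i=\Big(\sum_{i\ge1}(-1)^ib_i\xi_i\Big)^2.$$
Thus $\kappa(S)=1$. Each stage uses the composite midpoint rule, possibly after one Euler step, and the output uses the trapezoidal rule. All residuals are therefore $O(h^2)$.

### B.2 The Filter in Algorithm 2

Condition (3.3) says that $\sum_ng_nn^j=\beta_j$, where
$$\beta_j=(-1)^{j+1}\frac{B_{j+1}}{j+1}-\frac12.$$
Equivalently,
$$\frac1M\sum_nP(n/M)(n/M)^j=\beta_jM^{1-j},\qquad0\le j<p.$$
The right side is bounded in $M$ because $\beta_0=0$.

As a linear system for the coefficients of $q$, this has the matrix
$$\frac1M\sum_{n=1}^{M-1}x_n^{j+l+2}(1-x_n)^2,\qquad x_n=n/M,\quad 0\le j,l<p.$$
The matrix is positive definite for $M\ge p+1$, and it converges to a positive definite matrix as $M\to\infty$. So $q$ exists, is unique, and has uniformly bounded coefficients. The function $P$ therefore has a uniformly Lipschitz derivative on all of $\mathbb R$. With $\Delta$ denoting the difference operator on sequences, we obtain
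$$\|g\|_1\le CM^{-1},\qquad\|\Delta g\|_1\le CM^{-2},\qquad\|\Delta^2g\|_1\le CM^{-3}. \tag{B.2}$$
In particular, all coefficients of Algorithm 2 are $O(1/N)$.

### B.3 Accuracy of Algorithm 2

Let $f(t)=\frac d{dt}z(\phi(t))$, extended by zero outside $[0,1]$. Then $f\in C^p(\mathbb R)$. For $t=ih\le1$, the Euler–Maclaurin formula gives
$$\int_0^tf-h\sum_{n\ge1}f(t-nh)=-\sum_{j<p}\frac{B_{j+1}}{(j+1)!}h^{j+1}f^{(j)}(t)+O(h^p).$$
By Taylor's theorem and (3.3), the correction $h\sum_ne_nf(t-nh)$ equals the main term on the right, up to
$$O\Big(h^{p+1}\sum_n|e_n|n^p\Big)=O(h^{p+1}M^{p-1}).$$
The stage residuals are thus $O(h^p+h^{p+1}M^{p-1})$. At $t=1$ the derivatives of $f$ vanish, so the output residual is $O(h^p)$. This proves the error bound.

### B.4 Expansion of Algorithm 2

Take two runs on a monotone model, with initial difference $\xi_0$ and output difference $U$. Let $k_i$ be $b_i$ times the difference of the $i$-th answers, and set $k_i=0$ outside $1\le i\le N$. For $i\in\mathbb Z$, put
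$$Y_i=\xi_0+\sum_{j<i}k_j,\qquad F_i=\sum_ng_nk_{i-n}.$$
Since $b_i\ge0$, monotonicity gives
$$\langle Y_i+\tfrac12k_{i-1}+F_i,\ k_i\rangle\ge0\qquad\text{for all }i. \tag{B.3}$$

Let $I=\{-M+1,\dots,N+M\}$ and $L=N+2M$. We use the weights $\omega_i=1+\tau(i+M)$, where $0<\tau\le1/L$ is chosen below. They lie in $[1,2]$ on $I$. Write
$$\mathcal Y=\sum_{i\in I}|Y_i|^2,\qquad\mathcal D=\sum_i|k_i-k_{i-1}|^2.$$

**The Adams–Bashforth part.** With $Q_i=|Y_i|^2-\frac12|k_{i-1}|^2$, we have
$$2\langle Y_i+\tfrac12k_{i-1},k_i\rangle=Q_{i+1}-Q_i-\tfrac12|k_i-k_{i-1}|^2.$$
Summation by parts gives
$$\sum_{i\in I}\omega_i(Q_{i+1}-Q_i)=(1+\tau L)|U|^2-|\xi_0|^2-\tau\mathcal Y+\frac\tau2\sum_i|k_i|^2,$$
and also
$$\sum_i|k_i|^2=-\sum_i\langle k_i-k_{i-1},Y_i\rangle\le\tfrac12(\mathcal Y+\mathcal D).$$

**The memory part.** Another summation by parts gives
$$\sum_i\omega_i\langle F_i,k_i\rangle=-\sum_{i=2}^{N+M}\big\langle\omega_i(F_i-F_{i-1})+\tau F_{i-1},\ Y_i\big\rangle.$$
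Here
$$F_i=\sum_n(g_{n+1}-g_n)Y_{i-n},\qquad F_i-F_{i-1}=\sum_n(g_{n+1}-2g_n+g_{n-1})Y_{i-n}.$$
Every index of $Y$ that occurs lies in $I$. Young's convolution inequality, (B.2) and $\tau\le1/M$ imply
$$\Big|\sum_i\omega_i\langle F_i,k_i\rangle\Big|\le C_1M^{-3}\mathcal Y,$$
where $C_1$ depends only on $p$.

**Conclusion.** Multiplying (B.3) by $2\omega_i$ and summing over $I$ yields
$$0\le(1+\tau L)|U|^2-|\xi_0|^2-\Big(\frac{3\tau}4-\frac{2C_1}{M^3}\Big)\mathcal Y-\Big(\frac12-\frac\tau4\Big)\mathcal D.$$
Set $C_p=9C_1$. If $C_pN/M^3>1$, there is nothing to prove. Otherwise $\tau=3C_1/M^3$ is admissible, because $L\le3N$. The last two terms are then nonpositive, so
$$\kappa(S)\ge(1+\tau L)^{-1/2}\ge1-C_pN/M^3.\qquad∎$$

## Appendix C: Proofs of Theorem 3.3 and Corollary 3.4

For coefficients with $b_i\ge0$, use the residuals (B.1) to define
$$T(\Gamma)=|R_*(\Gamma)|+\sum_ib_i|R_i(\Gamma)|.$$

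### C.1 Test Curves

Fix the following smooth functions on $\mathbb R$.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[\frac14,\infty)$.
- $\ell$ is nondecreasing, satisfies $\ell(y)=y$ for $y\le\frac34$, and is constant on $[1,\infty)$.
- $\beta$ vanishes on $(-\infty,\frac14]$, satisfies $0\le\beta'\le\ell'$, and has $\beta'=\ell'$ on $[\frac5{16},\infty)$. Hence $\beta(1)\ge\ell(1)-\frac5{16}$.
- $\psi$ takes values in $[0,1]$, is supported in $[\frac38,\frac58]$, and equals $1$ on $[\frac7{16},\frac9{16}]$.

Put
$$\Theta(y)=\chi(y)^2\int\psi(t)(t-y)_+^2\,dt.$$
This function is smooth, is supported in $[0,\frac58]$, and takes values in $[0,\frac12]$.

For an integer $K\ge1$, define $\Gamma_K:[0,1]\to\mathbb R^{4K+1}$ by the coordinates
$$f(Ks-k),\qquad f\in\{\chi,\ \chi\ell,\ \chi^2,\ \beta\},\quad0\le k<K,$$
together with
$$\Psi(s)=\Big(1-\sum_{k=0}^{K-1}\Theta(Ks-k)\Big)^{1/2}.$$
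At each $s$, at most five coordinates have a nonzero derivative of any positive order. Therefore $|\Gamma_K^{(j)}|\le C_jK^j$ for $j\ge1$.

### C.2 The Main Inequality

**Lemma C.1.** *Suppose that coefficients with $0\le s_1<\dots<s_N\le1$ satisfy (3.1) and (3.2) for some $\kappa\in(0,1]$. There is an absolute constant $C_*$ such that, for $1\le K\le N$,*
$$\kappa^2\frac{K^2}{N^2}\le C_*\Big(\frac{1-\kappa^2}{K}+T(\Gamma_K)\Big).$$

The proof estimates one weighted sum of the multipliers $w_i$ in two ways. Stopped trajectories force it to be large, because there are only $N$ nodes. One complete trajectory bounds it by $1-\kappa^2$.

*Proof.* Put $\delta=T(\Gamma_K)$ and $E_i=|R_i(\Gamma_K)|$. The left side of the claim is at most one, so we may assume $\delta\le1/100$. By (3.2), $\sum_iw_iE_i\le2\delta$. All constants below are absolute.

**Step 1: stop a trajectory when its output is zero.** Fix $k$ and write $y_i=Ks_i-k$. For $t\in[\frac38,\frac58]$, let
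$$\Phi_t(y)=\chi(y)(\ell(y)-t).$$
The function $s\mapsto\Phi_t(Ks-k)$ vanishes at $s=0$. It combines two coordinates of $\Gamma_K$, with coefficients $1$ and $-t$. Its stage residuals are thus at most $2E_i$, and its output residual is at most $2\delta$. In particular,
$$\Big|\sum_jb_jK\Phi_t'(y_j)-(\ell(1)-t)\Big|\le2\delta.$$
The full sum is positive, since $\ell(1)-t\ge\frac18$.

For $y\ge\frac14$ we have $\Phi_t'=\ell'\ge\beta'$, while $\beta'$ vanishes for $y<\frac14$. The terms with $y_j\ge\frac14$ therefore sum to at least $\beta(1)-\delta$. Consequently,
$$\sum_{j:\,y_j<1/4}b_jK\Phi_t'(y_j)\le\tfrac5{16}-t+3\delta<0.$$

The $y_j$ increase with $j$. Hence there are an index $n$ with $y_n\ge\frac14$ and a number $\theta_n\in[0,1]$ such that
$$\sum_jb_j\theta_jK\Phi_t'(y_j)=0,$$
where $\theta_j=1$ for $j<n$ and $\theta_j=0$ for $j>n$.

Apply (3.1) with $\xi_0=0$ and $\xi_j=\theta_jK\Phi_t'(y_j)$, so that $U=0$. Because the sampler is explicit, stopping does not affect $X_i$ for $i\le n$. Thus $|X_i-\Phi_t(y_i)|\le2E_i$ for these $i$. Since $\Phi_t'$ is uniformly bounded and vanishes outside $(0,1)$, we obtain
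$$\sum_iw_i\theta_i(\Phi_t\Phi_t')(y_i)\le\delta_k:=C\sum_{i:\,0<y_i<1}w_iE_i.$$
The number $\delta_k$ does not depend on $t$, and $\sum_k\delta_k\le C\delta$.

All nodes with $y_i<\frac14$ have $\theta_i=1$. The function $\Phi_t\Phi_t'$ is nonpositive on $[\frac14,t]$ and nonnegative on $[t,\infty)$. Replacing $\theta_i$ by $\mathbf 1_{y_i<t}$ can therefore only decrease the sum. For all $t\in[\frac38,\frac58]$, this gives
$$G_k(t):=\sum_{i:\,y_i<t}w_i\Big[(\chi\chi')(y_i)(y_i-t)^2+\chi(y_i)^2(y_i-t)\Big]\le\delta_k. \tag{C.1}$$

**Step 2: use the gaps between nodes.** On $[\frac38,\frac58]$, the function $G_k$ is quadratic between consecutive nodes. Its leading coefficient is the same on every piece, because $\chi'$ vanishes beyond $\frac14$. By (3.2) and the output residual of the coordinate $\chi^2$, this coefficient satisfies
$$\rho_k=\sum_iw_i(\chi\chi')(y_i)\ge\frac{\kappa^2}{4K}\sum_ib_iK(\chi^2)'(y_i)\ge\frac{\kappa^2}{8K}.$$

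A quadratic with leading coefficient $\rho_k$ lies below its chord over an interval of length $L$, and the area between them is $\rho_kL^3/6$. By (C.1), each such chord is at most $\delta_k$.

Let $N_k$ be the number of nodes with $0<y_i<1$. They cut $[\frac7{16},\frac9{16}]$ into at most $N_k+1$ pieces. By convexity of $L\mapsto L^3$,
$$\int\psi(t)\big(\delta_k-G_k(t)\big)\,dt\ge\frac{c\kappa^2}{K(N_k+1)^2}. \tag{C.2}$$

Differentiating the definition of $\Theta$ shows that $\int\psi G_k=\frac12\sum_iw_i\Theta'(y_i)$. We also have
$$(\Psi\Psi')(s)=-\frac K2\sum_k\Theta'(Ks-k),\qquad\sum_k\frac1{(N_k+1)^2}\ge\frac{K^3}{(N+K)^2}.$$
Summing (C.2) over $k$ and using $K\le N$ yields
$$\frac1K\sum_iw_i(\Psi\Psi')(s_i)\ge c\kappa^2\frac{K^2}{N^2}-C\delta. \tag{C.3}$$

**Step 3: use the complete trajectory $\Psi$.** Apply (3.1) with $\xi_0=1$ and $\xi_j=\Psi'(s_j)$. Since $\Psi(0)=\Psi(1)=1$, we have $|X_i-\Psi(s_i)|\le E_i$ and $|U-1|\le\delta$. As $|\Psi'|\le CK$, it follows that
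$$2\sum_iw_i(\Psi\Psi')(s_i)\le1-\kappa^2+CK\delta.$$
Combining this with (C.3) proves the lemma. ∎

### C.3 Proof of Theorem 3.3

**From residuals to error.** For a $C^1$ curve $\Gamma$ in $\mathbb R^D$, define a model on $\mathbb R^D\times\mathbb R$ by
$$m^\Gamma((y,u),s)=\big(\Gamma'(s),\ |y-\Gamma(s)+\Gamma(0)|\big). \tag{C.4}$$
It is $1$-Lipschitz in the state, and its solution from the origin is $(\Gamma(s)-\Gamma(0),0)$. With the coefficients used in this run, the error vector of the sampler is exactly
$$\Big(R_*(\Gamma),\ \sum_ib_i|R_i(\Gamma)|\Big).$$
If $\kappa(S)>0$, then $b_i\ge0$, and the norm of this vector is at least $T(\Gamma)/\sqrt2$.

**Lower bound.** Let $\kappa(S)\ge\kappa\ge\kappa_0$, and let $\varepsilon$ be the worst-case error of $S$ on $\mathcal F_p$. Choose
$$K=1+\Big\lfloor\big(2C_*N^2(1-\kappa^2)/\kappa^2\big)^{1/3}\Big\rfloor.$$
Then $K\le C(1+N^2(1-\kappa))^{1/3}$. In particular, $K\le N$ once $N\ge N_0(\kappa_0)$.

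For a small constant $c_p$, the model (C.4) with $\Gamma=c_pK^{-p-1}\Gamma_K$ belongs to $\mathcal F_p$. The coefficients of this run therefore satisfy
$$T(\Gamma_K)\le C\varepsilon K^{p+1}. \tag{C.5}$$
By Proposition 3.1, Lemma C.1 applies to these same coefficients. The choice of $K$ gives $C_*(1-\kappa^2)/K\le\kappa^2K^2/(2N^2)$. Hence
$$\varepsilon\ge cN^{-2}K^{1-p}\ge c'N^{-2}\big(1+N^2(1-\kappa)\big)^{-(p-1)/3}. \tag{C.6}$$

The term $N^{-p}$ follows from the classical fooling argument for quadrature. Run the sampler on the zero scalar model from the origin, and split $[0,1]$ into $2N$ equal intervals. At least $N$ of them have no node in their interior. Put a smooth nonnegative bump of height $c_pN^{-p}$ on each of these, and call the sum $f$.

For small $c_p$, the model $m=f(s)$ belongs to $\mathcal F_p$. It produces the same run, with output zero. Thus $\varepsilon\ge\int f\ge cN^{-p}$. After adjusting constants, this bound also gives (C.6) for $N<N_0$.

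**Upper bound.** Put $\eta=1-\kappa$, and let $A=\max\{C_p,(p+1)^2\}$. If $N^2\eta\le A$, use Algorithm 1. Otherwise use Algorithm 2 with
$$M=\max\big\{p+1,\ \lceil(C_pN/\eta)^{1/3}\rceil\big\}.$$
Then $M\le N$ and $M/N\le C(N^2\eta)^{-1/3}$. Proposition 3.2 gives $\kappa(S)\ge\kappa$ and the required error. ∎

### C.4 Proof of Corollary 3.4

Let $p=k+1$. The samplers just constructed have order $2$ when $\kappa=1$. For fixed $\kappa<1$ they have order $\min\{k+1,\,2+2k/3\}$, which is at least $k$ when $k\le6$. Proposition 3.2 allows any Lipschitz constant and derivative bounds, so this proves existence.

Conversely, suppose that a sequence as in the statement exists. For fixed coefficients, the functional $T=T_N$ is a continuous seminorm on the scalar space $C^{p+1}[0,1]$. The planar models (C.4) show that $\sup_NN^kT_N(\Phi)<\infty$ for each $\Phi$ in this space. The uniform boundedness principle gives
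$$T_N(\Phi)\le CN^{-k}\|\Phi\|_{C^{p+1}}.$$

Let $\varsigma$ be a vector of $4K+1$ independent uniform signs. By the support property in Sec. C.1, $\|\langle\varsigma,\Gamma_K\rangle\|_{C^{p+1}}\le CK^{p+1}$. Khintchine's inequality, $|v|\le C\,\mathbb E|\langle\varsigma,v\rangle|$, applied to each residual gives
$$T_N(\Gamma_K)\le C\,\mathbb E\,T_N(\langle\varsigma,\Gamma_K\rangle)\le CN^{-k}K^{p+1}.$$
This is (C.5) with $\varepsilon=N^{-k}$, so (C.6) follows as before. Letting $N\to\infty$ gives $k\le2$ if $\kappa=1$. If $\kappa<1$, it gives $k\le2+2k/3$, that is, $k\le6$. ∎

## Appendix D: Proof of Theorem 3.5

### D.1 The Sampler as a Polygon

By Proposition 3.1, inequality (3.1) holds with $\kappa=1$ and $w=b$. Set $\xi_0=0$ and write the resulting positive semidefinite form as a Gram matrix. This gives vectors $v_i$ with
$$|v_i|=b_i,\qquad\langle v_i,v_j\rangle=b_ib_j-b_ia_{ij}\quad(j<i).$$
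Since $\sum_ib_i=1$, there is a unit-speed polygon $V$ on $[0,1]$ that starts at the origin and has successive edges $v_1,\dots,v_N$. Put $H=\frac12|V|^2$.

On an edge with $b_i>0$, consistency gives
$$H'(t)=\langle V,V'\rangle=\sum_{j<i}(b_j-a_{ij})+\Big(t-\sum_{j<i}b_j\Big)=t-s_i.$$
Therefore, for every function $f$ on $[0,1]$,
$$\sum_ib_if(s_i)=\int_0^1f\big(t-H'(t)\big)\,dt. \tag{D.1}$$
Cauchy–Schwarz gives $2H\ge(H')^2$, and $H'$ has slope one on each edge. Hence
$$\int_0^12H\ge\int_0^1(H')^2\ge\frac1{12}\sum_ib_i^3\ge\frac1{12N^2}. \tag{D.2}$$

### D.2 Part 1

Apply (D.1) and integrate by parts, using $H(0)=0$:
$$\sum_ib_i(1-s_i)^2-\frac13=\int_0^1\big(2(1-t)H'+(H')^2\big)=\int_0^1\big(2H+(H')^2\big)\ge\frac1{6N^2}.$$
On this model Algorithm 1 is the trapezoidal rule, whose error is $h^2/6$ with $h=1/(N-1)$.

### D.3 Part 2

The exact denoiser is $m=\gamma(s)z$, where $\gamma=vr/(1+vr^2)$. The exact flow multiplies $z$ by $\exp\int_0^1\gamma$. Since $vr_{\max}^2\le1$,
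$$\gamma'=\frac{v(1-vr^2)}{(1+vr^2)^2}\ge0,\qquad\gamma''=\frac{2v^2r(vr^2-3)}{(1+vr^2)^3}<0.$$
Concavity, (D.1) and (D.2) give
$$\sum_ib_i\gamma(s_i)\le\int_0^1(\gamma-\gamma'H')=\int_0^1\gamma-\gamma'(1)H(1)+\int_0^1\gamma''H\le\int_0^1\gamma-\frac c{N^2},$$
where $c=\min|\gamma''|/24$.

For $\zeta\in\mathbb C$, run the sampler on the model $\zeta\gamma(s)z$ in $\mathbb C=\mathbb R^2$. It multiplies $z$ by a polynomial $W(\zeta)$ with real coefficients, where $W(0)=1$ and $W'(0)=\sum_ib_i\gamma(s_i)$.

This model is monotone for $\operatorname{Re}\zeta\ge0$. By Proposition 3.1, $|W|\ge1$ there, so $\log|W|$ is nonnegative and harmonic on the right half-plane. Harnack's inequality gives $\log|W(1)|\le x^{-1}\log|W(x)|$ for $0<x<1$. Letting $x\to0$ yields
$$|W(1)|\le e^{W'(0)}\le e^{-c/N^2}\exp\int_0^1\gamma.$$
This is the claimed bound on the standard deviation. The Wasserstein-2 distance between centered Gaussians on the line is the absolute difference of their standard deviations, which completes the proof. ∎
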